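# A Reflection Approach for a Class of Spectral Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benfenati, Chouzenoux and Pesquet showed that minimizing a spectral function plus a linear term over symmetric matrices reduces to a problem on eigenvalues, even without convexity. Their proof relies on the Fan–Theobald trace inequality and on the rearrangement inequality. We give a proof of a few lines that needs only the spectral theorem and compactness. Its key step is that, if $\mathbf B$ maximizes $\operatorname{trace}(\mathbf T\,\cdot)$ among the matrices with a given spectrum, then every orthonormal eigenbasis of $\mathbf T+\mathbf B$ diagonalizes both $\mathbf T$ and $\mathbf B$. This is seen by changing the sign of one basis vector. No derivative, ordering of eigenvalues, or doubly stochastic matrix is involved.

## 1 Introduction

Proximal methods for covariance estimation, graphical lasso, or low-rank approximation repeatedly solve problems of the form

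$$
\underset{\mathbf C\in\mathcal S_n}{\text{minimize}}\quad \mathcal J(\mathbf C)=f(\mathbf C)-\operatorname{trace}(\mathbf T\mathbf C)+g_0(\mathbf C), \tag{1}
$$

where $\mathcal S_n$ is the space of real symmetric $n\times n$ matrices and $\mathbf T\in\mathcal S_n$ is given. The functions $f$ and $g_0$ are *spectral*: there exist $\varphi,\psi\colon\mathbb R^n\to\,]-\infty,+\infty]$ such that

$$
f(\mathbf C)=\varphi(\mathbf d),\qquad g_0(\mathbf C)=\psi(\mathbf d) \tag{2}
$$

whenever $\mathbf d$ lists the eigenvalues of $\mathbf C$, in any order. The main theorem of Benfenati, Chouzenoux and Pesquet [1, Theorem 1] reduces Problem (1) to a problem in $\mathbb R^n$. The proximity operators and both algorithms of [1] are built on it.

The proof in [1] quotes the trace inequality of Fan and Theobald [4, 14], a symmetric counterpart of von Neumann's inequality [10]. The reduction for proximity operators in [3] quotes the same inequality, and the abstract frameworks of [2, 5] take it as an axiom. A self-contained proof must supply this step, and three routes are classical. The first one expresses $\operatorname{trace}(\mathbf T\mathbf C)$ through a doubly stochastic matrix and applies Birkhoff's theorem [6]. The second one sorts the spectra, bounds partial sums, and sums by parts [8, 9]. The third one, which is the closest to ours, maximizes the trace over an orbit and differentiates to obtain a commutation relation [7, 11].

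Our goal is a simpler proof of the full theorem. We keep the first step of the third route, the maximization over an orbit, and we replace its other steps by a one-line identity.

Section 2 contains this proof and compares it with the earlier ones. Section 3 is an independent complement on the convergence theorem that [1] proves for its covariance estimation algorithm. Section 4 concludes.

*Notation:* $\mathcal O_n$ is the group of orthogonal $n\times n$ matrices, $\mathbf I$ is the identity, and $\|\cdot\|_{\rm F}$ is the Frobenius norm. The positive semidefinite and positive definite cones are $\mathcal S_n^+$ and $\mathcal S_n^{++}$. A matrix $\mathbf U\in\mathcal O_n$ *diagonalizes* $\mathbf C\in\mathcal S_n$ if $\mathbf U^\top\mathbf C\mathbf U$ is diagonal. The *orbit* of $\mathbf C$ is $\mathcal O(\mathbf C)=\{\mathbf Q\mathbf C\mathbf Q^\top\mid\mathbf Q\in\mathcal O_n\}$. It is compact because $\mathcal O_n$ is. A function is *coercive* if it tends to $+\infty$ with the norm of its argument.

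## 2 Spectral Approach

The following statement is [1, Theorem 1]. No convexity is assumed.

**Theorem 1.** *Write $\mathbf T=\mathbf U_{\mathbf T}\operatorname{Diag}(\mathbf t)\mathbf U_{\mathbf T}^\top$ with $\mathbf U_{\mathbf T}\in\mathcal O_n$ and $\mathbf t\in\mathbb R^n$. Suppose that (2) holds with $\varphi$ and $\psi$ lower-semicontinuous, that $\operatorname{dom}\varphi\cap\operatorname{dom}\psi\ne\varnothing$, and that*

$$
\Phi\colon\mathbf d\mapsto\varphi(\mathbf d)-\mathbf d^\top\mathbf t+\psi(\mathbf d)
$$

*is coercive. Then $\Phi$ has a minimizer and, for each minimizer $\widehat{\mathbf d}$, the matrix $\widehat{\mathbf C}=\mathbf U_{\mathbf T}\operatorname{Diag}(\widehat{\mathbf d})\mathbf U_{\mathbf T}^\top$ solves Problem (1).*

The proof rests on one observation.

**Lemma 1.** *Let $\mathbf C\in\mathcal S_n$ and let $\mathbf B$ maximize $\operatorname{trace}(\mathbf T\,\cdot)$ over $\mathcal O(\mathbf C)$. If $\mathbf U\in\mathcal O_n$ diagonalizes $\mathbf T+\mathbf B$, then it diagonalizes $\mathbf T$ and $\mathbf B$.*

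*Proof.* Conjugating $\mathbf T$ and $\mathbf B$ by $\mathbf U$ preserves the orbit and the traces, so we may assume that $\mathbf U=\mathbf I$. Then $T_{i,j}=-B_{i,j}$ for $i\ne j$. Fix $i$, and let $\mathbf R$ be the reflection which changes the sign of the $i$-th coordinate. The matrix $\mathbf R\mathbf B\mathbf R\in\mathcal O(\mathbf C)$ is obtained from $\mathbf B$ by negating the off-diagonal entries of row $i$ and column $i$. By maximality,

$$
0\ \ge\ \operatorname{trace}(\mathbf T\mathbf R\mathbf B\mathbf R)-\operatorname{trace}(\mathbf T\mathbf B)
=-4\sum_{j\ne i}T_{i,j}B_{i,j}=4\sum_{j\ne i}B_{i,j}^2. \tag{3}
$$

Hence $\mathbf B$ is diagonal, and so is $\mathbf T=(\mathbf T+\mathbf B)-\mathbf B$. ∎

*Proof of Theorem 1.* Being proper, lower-semicontinuous and coercive, $\Phi$ has a minimizer. Let $\widehat{\mathbf d}$ be any of them, and let $\mathbf C\in\mathcal S_n$. Choose $\mathbf B$ maximizing $\operatorname{trace}(\mathbf T\,\cdot)$ over the compact set $\mathcal O(\mathbf C)$, and $\mathbf U\in\mathcal O_n$ diagonalizing $\mathbf T+\mathbf B$. By Lemma 1, after permuting the columns of $\mathbf U$,

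$$
\mathbf T=\mathbf U\operatorname{Diag}(\mathbf t)\mathbf U^\top,\qquad \mathbf B=\mathbf U\operatorname{Diag}(\mathbf d)\mathbf U^\top \tag{4}
$$

for some $\mathbf d\in\mathbb R^n$. Since $f+g_0$ is constant on $\mathcal O(\mathbf C)$,

$$
\mathcal J(\mathbf C)\ \ge\ \mathcal J(\mathbf B)=\Phi(\mathbf d)\ \ge\ \Phi(\widehat{\mathbf d})=\mathcal J(\widehat{\mathbf C}).\qquad∎
$$

The same argument yields all the solutions. Descriptions of this kind are deduced from the trace inequality in [2, 3, 5].

**Corollary 1.** *Let $\mathbf t$ and $\Phi$ be as above, and assume only (2) and $\operatorname{dom}\varphi\cap\operatorname{dom}\psi\ne\varnothing$. Then $\inf\mathcal J=\inf\Phi$. The solutions to Problem (1) are exactly the matrices $\mathbf U\operatorname{Diag}(\mathbf d)\mathbf U^\top$, where $\mathbf d$ minimizes $\Phi$ and $\mathbf U\in\mathcal O_n$ satisfies $\mathbf T=\mathbf U\operatorname{Diag}(\mathbf t)\mathbf U^\top$.*

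*Proof.* For such a $\mathbf U$ and every $\mathbf d\in\mathbb R^n$, we have $\mathcal J(\mathbf U\operatorname{Diag}(\mathbf d)\mathbf U^\top)=\Phi(\mathbf d)$. By (4), every value of $\mathcal J$ is at least some value of $\Phi$. Thus the infima agree and the listed matrices are solutions.

Conversely, if $\mathbf C$ is a solution, then $(f+g_0)(\mathbf C)$ is finite, so $\mathbf C$ maximizes $\operatorname{trace}(\mathbf T\,\cdot)$ over its own orbit. Taking $\mathbf B=\mathbf C$ in (4) gives the required form, with $\Phi(\mathbf d)=\mathcal J(\mathbf C)=\inf\Phi$. ∎

**Remark 1.** The table lists what each route requires, beyond the spectral theorem, to bound $\mathcal J(\mathbf C)$ from below by a value of $\Phi$.

| Route | Steps |
|---|---|
| Doubly stochastic matrices [6] | Write the trace as $\sum_{i,j}t_id_jQ_{i,j}^2$ with $\mathbf Q\in\mathcal O_n$. Prove Birkhoff's theorem by a matching or extreme point argument. |
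| Partial sums [8, 9] | Sort both spectra. Prove Fan's maximum principle or a similar family of bounds. Sum by parts and undo the sorting. |
| Commutation [7, 11] | Maximize over the orbit. Differentiate along rotations, or use Lagrange multipliers. Deduce $\mathbf T\mathbf B=\mathbf B\mathbf T$. Prove that commuting symmetric matrices have a common eigenbasis, or perturb $\mathbf T$ and pass to the limit. |
| Reflection | Maximize over the orbit. Write (3). |

In the commutation route, the last step is needed because an eigenbasis of $\mathbf T$ may fail to diagonalize $\mathbf B$ when $\mathbf T$ has repeated eigenvalues. Working with $\mathbf T+\mathbf B$ removes this difficulty. The first two routes also need a separate study of the equality case to reach Corollary 1.

**Remark 2.** The trace inequality quoted in [1] now follows as a by-product. Let $\mathbf t$ be nonincreasing. Exchanging $d_i$ and $d_j$ in (4) cannot increase the trace, so $(t_i-t_j)(d_i-d_j)\ge0$. After permuting indices on which $\mathbf t$ is constant, $\mathbf d$ is therefore nonincreasing too, and $\operatorname{trace}(\mathbf T\mathbf C)\le\operatorname{trace}(\mathbf T\mathbf B)=\mathbf d^\top\mathbf t$. If equality holds, the choice $\mathbf B=\mathbf C$ gives a common ordered eigenbasis.

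**Remark 3.** Two standard ideas lie behind Lemma 1. For every $\mathbf X\in\mathcal O(\mathbf C)$,

$$
\operatorname{trace}\big((\mathbf T+\mathbf B)(\mathbf B-\mathbf X)\big)=\operatorname{trace}\big(\mathbf T(\mathbf B-\mathbf X)\big)+\tfrac12\|\mathbf B-\mathbf X\|_{\rm F}^2,
$$

so $\mathbf B$ is the *only* maximizer associated with $\mathbf T+\mathbf B$. This is a form of the fact that a nearest point becomes unique when one moves toward it [13, Example 6.16]. The second idea is that a unique optimizer inherits the symmetries of the data, which here include the sign changes.

The sum $\mathbf T+\mathbf B$ also appears in a known criterion for equality in the trace inequality [5, Proposition 2.6], but that criterion is derived from the inequality. We are not aware of an earlier proof of Theorem 1, or of the trace inequality, based on (3).

## 3 Complement on Covariance Matrix Estimation

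Of the two other theorems in [1], Theorem 2 is a known convergence result for the Douglas–Rachford algorithm, and Theorem 3 concerns a majorization–minimization scheme. We record a short proof of the latter. Its limiting argument is standard (see [12, Theorem 1]), and we claim no novelty for it.

Let $\sigma\ge0$ and $\mathbf S\in\mathcal S_n^+$, and let $g\colon\mathcal S_n\to\,]-\infty,+\infty]$ be convex and lower-semicontinuous (in [1], $g=g_0+g_1$). For $\mathbf C,\mathbf C'\in\mathcal S_n^{++}$, set

$$
f(\mathbf C)=\log\det(\mathbf C^{-1}+\sigma^2\mathbf I),\qquad \mathcal T_{\mathbf S}(\mathbf C)=\operatorname{trace}\big((\mathbf I+\sigma^2\mathbf C)^{-1}\mathbf C\mathbf S\big),\qquad \mathcal F=f+\mathcal T_{\mathbf S}+g,
$$

$$
\mathcal G(\mathbf C\mid\mathbf C')=f(\mathbf C)+g(\mathbf C)+\mathcal T_{\mathbf S}(\mathbf C')+\operatorname{trace}\big(\nabla\mathcal T_{\mathbf S}(\mathbf C')(\mathbf C-\mathbf C')\big).
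$$

The functions $f$, $\mathcal F$ and $\mathcal G(\cdot\mid\mathbf C')$ equal $+\infty$ outside $\mathcal S_n^{++}$. Starting from $\mathbf C^{(0)}\in\mathcal S_n^{++}$, the scheme selects a minimizer $\mathbf C^{(\ell+1)}$ of $\mathcal G(\cdot\mid\mathbf C^{(\ell)})$. The next statement is [1, Theorem 3] without its assumption that a level set of $\mathcal F$ lies in the relative interior of $\operatorname{dom}g$.

**Theorem 2.** *If $f+g$ is proper and coercive, then the scheme is well defined and:*

*(i) $(\mathcal F(\mathbf C^{(\ell)}))_{\ell\ge0}$ is nonincreasing and has a limit $\widehat{\mathcal F}\in\mathbb R$;*

*(ii) the iterates have a cluster point;*

*(iii) each cluster point $\widehat{\mathbf C}$ satisfies $\mathcal F(\widehat{\mathbf C})=\widehat{\mathcal F}$ and $-\nabla f(\widehat{\mathbf C})-\nabla\mathcal T_{\mathbf S}(\widehat{\mathbf C})\in\partial g(\widehat{\mathbf C})$.*

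*Proof.* For $\mathbf C,\mathbf C'\in\mathcal S_n^{++}$, put $\boldsymbol\Delta=\mathbf C-\mathbf C'$, $\mathbf M=(\mathbf I+\sigma^2\mathbf C)^{-1}$ and $\mathbf M'=(\mathbf I+\sigma^2\mathbf C')^{-1}$. Since $\mathbf M=\mathbf M'-\sigma^2\mathbf M'\boldsymbol\Delta\mathbf M$,

$$
\mathbf M\mathbf C-\mathbf M'\mathbf C'=\mathbf M\boldsymbol\Delta\mathbf M'=\mathbf M'\boldsymbol\Delta\mathbf M'-\sigma^2\,\mathbf M'\boldsymbol\Delta\mathbf M\boldsymbol\Delta\mathbf M'.
$$

The subtracted matrix is positive semidefinite and of second order in $\boldsymbol\Delta$. Multiplying by $\mathbf S$ and taking traces shows that $\mathcal T_{\mathbf S}$ lies below its tangents. As $\mathcal T_{\mathbf S}\ge0$, we obtain $f+g\le\mathcal F\le\mathcal G(\cdot\mid\mathbf C')$.

The function $f$ is smooth on $\mathcal S_n^{++}$ and tends to $+\infty$ at its boundary. Hence $f+g$ is lower-semicontinuous, and its lower level sets are compact subsets of $\mathcal S_n^{++}$. It follows that $\mathcal G(\cdot\mid\mathbf C')$ is proper, lower-semicontinuous and coercive. The scheme is thus well defined, and

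$$
(\forall\mathbf C\in\mathcal S_n)\qquad \mathcal F(\mathbf C^{(\ell+1)})\le\mathcal G(\mathbf C^{(\ell+1)}\mid\mathbf C^{(\ell)})\le\mathcal G(\mathbf C\mid\mathbf C^{(\ell)}). \tag{5}
$$

(i) Take $\mathbf C=\mathbf C^{(\ell)}$ in (5) to get monotonicity. The values are finite for $\ell\ge1$ and bounded below by $\min(f+g)$.

(ii) For $\ell\ge1$, the iterates lie in the compact set $\{f+g\le\mathcal F(\mathbf C^{(1)})\}\subset\mathcal S_n^{++}$.

(iii) Pass to the limit in (5) along a subsequence $\mathbf C^{(\ell_k)}\to\widehat{\mathbf C}$. Since $\mathcal F$ is lower-semicontinuous at $\widehat{\mathbf C}$ and $\mathcal G(\mathbf C\mid\cdot)$ is continuous there,

$$
(\forall\mathbf C\in\mathcal S_n)\qquad\mathcal G(\widehat{\mathbf C}\mid\widehat{\mathbf C})=\mathcal F(\widehat{\mathbf C})\le\widehat{\mathcal F}\le\mathcal G(\mathbf C\mid\widehat{\mathbf C}).
$$

The choice $\mathbf C=\widehat{\mathbf C}$ gives $\mathcal F(\widehat{\mathbf C})=\widehat{\mathcal F}$. Next, take $\mathbf C=\widehat{\mathbf C}+\tau(\mathbf X-\widehat{\mathbf C})$ with $\mathbf X\in\operatorname{dom}g$. Using the convexity of $g$, dividing by $\tau$ and letting $\tau\downarrow0$ yields

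$$
g(\mathbf X)-g(\widehat{\mathbf C})+\operatorname{trace}\big((\nabla f(\widehat{\mathbf C})+\nabla\mathcal T_{\mathbf S}(\widehat{\mathbf C}))(\mathbf X-\widehat{\mathbf C})\big)\ge0,
$$

which is the required inclusion. ∎

## 4 Conclusions

The spectral reduction theorem of [1] follows from one maximization over an orbit, one diagonalization, and one sign change. The same steps give all the solutions and the trace inequality with its equality case. They also apply to complex Hermitian matrices, with unitary matrices in place of orthogonal ones and $4\sum_{j\ne i}|B_{i,j}|^2$ as the gain in (3).
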